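# The critical cost order β = 2α in Caputo fractional optimal control: price of the final point and a terminal Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a driftless Caputo control system of order $0<\alpha<1$, with smooth globally Lipschitz vector fields and no control constraint. The energy of a control is the Riemann–Liouville integral of order $\beta$ of its squared norm, which is scale invariant when $\beta=2\alpha$. We ask how much energy is then needed to approach a given final point. Moving along the classical orbit of the vector fields turns out to be free, and two results give the price of leaving it. First, assume that the closure of the orbit is a compact level set of first integrals, and that the fields are bounded or $\alpha>1/2$. Then the transverse displacements available with energy $\varepsilon$, divided by $\varepsilon$, converge to a convex set built from the Hessians of the first integrals and dilated by $\Gamma(2\alpha)(\psi(1)-\psi(\alpha))/\Gamma(\alpha)^2$, where $\psi$ is the digamma function. Second, for systems in Chaplygin form, the same construction gives the exact price between any two points. Its proof rests on a sharp reverse form of the convexity inequality for Caputo derivatives. For bracket generating fields, again bounded if $\alpha\le1/2$, we also recover the sub-Riemannian distance from the minimal energy as $\beta\uparrow2\alpha$. Finally, for control-affine Bolza problems with critical quadratic cost and free final point, we derive a Legendre-type condition at the final time which the Pontryagin maximum principle does not imply.

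**Key words.** Optimal control; fractional calculus; critical exponent; minimal energy; first integrals; sub-Riemannian distance; Legendre condition.

**AMS subject classifications.** 26A33; 34A08; 49J45; 49K15; 53C17; 93B03.

## 1. Introduction

A basic task of optimal control theory is to steer a system to a prescribed point with as little energy as possible. For a driftless ordinary differential system $\dot x=G(x)u$ and the energy $\int_0^1|u|^2$, the answer is geometric. A trajectory cannot leave the orbit of its initial point under the flows of the columns of $G$, and the first integrals of these fields are conserved. Inside the orbit, the minimal energy is the square of the sub-Riemannian distance. By the Chow–Rashevskii theorem, the orbit is the whole space when the fields are bracket generating. We refer to [1] for this theory.

### 1.1. Minimal energy in a fractional context

Bergounioux and Bourdin [5] proved an existence theorem and a Pontryagin maximum principle (PMP) for problems with two independent orders: a Caputo state equation of order $\alpha$ and a Riemann–Liouville cost of order $\beta\ge\alpha$. Their existence theorem requires a compact control set. Their unconstrained example, a fractional parking problem [5, Section 4.1], leads to a linear system in which one coefficient is a multiple of
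$$\int_0^T(T-t)^{2\alpha-\beta-1}\,dt .$$
This integral diverges logarithmically at $\beta=2\alpha$. Their framework allows this value, which includes the half derivative with the usual energy ($\alpha=1/2$, $\beta=1$).

For linear systems such divergences are known, and they are usually removed by inserting a weight in the controllability Gramian [15, 16]. They mean that the final point can be moved in the control directions with arbitrarily small energy. Bourdin and Ferreira [6] discussed the influence of $\beta$ on the existence of minimizers, and proved a Legendre condition valid at almost every time. See also [17] for singular controls. To our knowledge, the following question has not been considered.

*What does it cost to move the final point of a nonlinear Caputo system at the critical order $\beta=2\alpha$?*

The driftless linear case suggests that the cost is always $0$ or $+\infty$. This is true for $\beta>2\alpha$, but false for $\beta=2\alpha$. At that order, memory lets the state leave its classical orbit at a finite price, which involves the curvature of the orbit.

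### 1.2. Contributions of the present paper

Throughout, $G$ is smooth and globally Lipschitz. The *price* of a point is the least energy with which it can be approached arbitrarily closely. Items (i) to (iii) concern the driftless system ${}_{\rm c}\mathrm D^\alpha_{a+}[x]=G(x)u$. In (i) and (ii) we also assume that $G$ is bounded or that $\alpha>1/2$.

(i) For bracket generating fields, the minimal energy divided by $2\alpha-\beta$ converges, as $\beta\uparrow2\alpha$, to an explicit multiple of the squared sub-Riemannian distance (Theorem 3.2). The order $\alpha$ stays fixed.

(ii) At $\beta=2\alpha$, if the closure of the orbit is a compact level set of first integrals, we determine the limit shape of the set reachable with small energy, including the exact constant (Theorem 3.4).

(iii) For systems in Chaplygin form, we compute the critical price between any two points (Theorem 3.7). The lower bound comes from a reverse convexity inequality with optimal constant (Proposition 3.6).

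(iv) For critical Bolza problems with drift and free final point, we obtain a necessary condition located at the final time (Theorem 3.8). Without drift and running state cost, no nonzero bounded control is optimal (Theorem 3.9).

The proofs use a logarithmic change of time, a classical device for dilation invariant problems (compare [14]). The fractional system then becomes an ordinary control system perturbed by an integrable memory kernel. This kernel produces a quadratic drift, which we estimate through its Fourier transform, as is done for parabolic equations in [4].

### 1.3. Organization of the paper

Section 2 contains the required fractional calculus and the change of time. Section 3 states the main results and gives the short proofs. Section 4 presents three examples, and Section 5 lists open questions. The longer proofs are in Appendix A.

## 2. Basics on fractional calculus and logarithmic time

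We fix $0<\alpha<1$ and $a<b$, and we set $T:=b-a$. On $\mathbb R_+$, the Lebesgue norms are denoted by $\|\cdot\|_p$, and $(k*g)(s):=\int_0^sk(s-\sigma)g(\sigma)\,d\sigma$. The letter $C$ denotes constants that may change from line to line.

### 2.1. Fractional operators

For $\nu>0$, the left and right Riemann–Liouville integrals are
$$\mathrm I^\nu_{a+}[\gamma](t):=\int_a^t\frac{(t-\tau)^{\nu-1}}{\Gamma(\nu)}\gamma(\tau)\,d\tau,\qquad \mathrm I^\nu_{b-}[\gamma](t):=\int_t^b\frac{(\tau-t)^{\nu-1}}{\Gamma(\nu)}\gamma(\tau)\,d\tau .$$
All trajectories below have the form $x=x(a)+\mathrm I^\alpha_{a+}[\gamma]$ with $\gamma\in\mathrm L^\infty([a,b],\mathbb R^n)$. Such a function is continuous, and $\gamma$ is its Caputo derivative ${}_{\rm c}\mathrm D^\alpha_{a+}[x]$ (see [13]).

We use the fractional Gronwall lemma [5, Proposition B.1] in the following form. If a continuous function $\xi\ge0$ satisfies $\xi\le C_1+C_2\mathrm I^\alpha_{a+}[\xi]$, then $\xi\le CC_1$, where $C$ depends only on $C_2$, $\alpha$ and $T$. We also need the integrated convexity inequality, whose quadratic case goes back to [2].

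**Proposition 2.1** ([11, Lemma 3.1]). *If $\Phi\in\mathcal C^2(\mathbb R^n,\mathbb R)$ is convex and $x=x(a)+\mathrm I^\alpha_{a+}[\gamma]$ with $\gamma\in\mathrm L^\infty$, then for all $t\in[a,b]$,*
$$\Phi(x(t))-\Phi(x(a))\le\mathrm I^\alpha_{a+}\big[\langle\nabla\Phi(x),\gamma\rangle\big](t).$$

### 2.2. Logarithmic time

With $\psi:=\Gamma'/\Gamma$, we define
$$k(r):=(1-e^{-r})^{\alpha-1}-1,\qquad \mu:=\psi(1)-\psi(\alpha),\qquad\kappa:=\frac{\Gamma(\alpha)^2}{\Gamma(2\alpha)},\qquad c_\alpha:=\frac\mu\kappa .$$
For instance, $c_{1/2}=2\ln2/\pi$. Let $h$ equal $1$ on $[0,\frac12)$, $-1$ on $[\frac12,1)$ and $0$ elsewhere, and let $h_N:=N^{-1/2}h(\cdot/N)$. Then $\int h_N=0$ and $\|h_N\|_2=1$.

**Lemma 2.2.** *The kernel $k$ is positive, decays exponentially, belongs to $\mathrm L^p(\mathbb R_+)$ for $1\le p<1/(1-\alpha)$, and has integral $\mu$. Every nonzero $\zeta\in\mathrm L^2(\mathbb R_+,\mathbb R^n)$ satisfies*
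$$0<\int_0^\infty\langle k*\zeta,\zeta\rangle\,ds<\mu\|\zeta\|_2^2. \tag{2.1}$$
*Moreover $\mu_N:=\int_0^\infty h_N\,(k*h_N)\,ds$ tends to $\mu$ as $N\to\infty$.*

*Proof.* We have $k(r)\sim r^{\alpha-1}$ at $0$. The binomial series gives $k(r)=\sum_{i\ge1}k_ie^{-ir}$ with all $k_i>0$. The substitution $z=1-e^{-r}$ and Gauss's formula give $\int_0^\infty k=\int_0^1\frac{z^{\alpha-1}-1}{1-z}\,dz=\mu$.

The real part of the Fourier transform of $k$ is $\sum_ik_i\,i/(i^2+\xi^2)$. It lies in $(0,\mu)$ for $\xi\ne0$, so Plancherel's theorem gives (2.1). Finally, $\mu_N=\int_0^\infty k(r)\int h(\sigma)h(\sigma-r/N)\,d\sigma\,dr\to\mu$ by dominated convergence. ∎

For $s\ge0$, set
$$t(s):=b-Te^{-s},\qquad \gamma^\sharp(s):=\frac{(b-t(s))^\alpha}{\Gamma(\alpha)}\gamma(t(s)).$$
The map $\gamma\mapsto\gamma^\sharp$ is a bijection from $\mathrm L^\infty([a,b])$ onto the functions whose product with $e^{\alpha s}$ is essentially bounded. These include all bounded measurable functions with compact support.

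**Proposition 2.3.** *Let $x=x_a+\mathrm I^\alpha_{a+}[\gamma]$ with $\gamma\in\mathrm L^\infty$. Set $X(s):=x(t(s))$ and $g:=\gamma^\sharp$. Then*
$$X=Y+w,\qquad Y(s):=x_a+\int_0^sg,\qquad w:=k*g,\qquad x(b)=Y(\infty). \tag{2.2}$$
*Moreover, for every $\beta>0$,*
$$\mathrm I^\beta_{a+}[|\gamma|^2](b)=\frac{\Gamma(\alpha)^2\,T^{\beta-2\alpha}}{\Gamma(\beta)}\int_0^\infty e^{(2\alpha-\beta)s}|g(s)|^2\,ds. \tag{2.3}$$

*Proof.* For $\tau=t(\sigma)$ we have $d\tau=(b-\tau)\,d\sigma$ and $t(s)-\tau=(b-\tau)(1-e^{-(s-\sigma)})$. Substituting in the fractional integrals gives all the formulas. ∎

The point $Y(s)$ is the final point that would be obtained by setting $\gamma$ to zero after time $t(s)$. Such a variable is used for linear systems in [12].

## 3. Main results and comments

### 3.1. Framework, terminology and assumptions

In the whole paper, $G:\mathbb R^n\to\mathbb R^{n\times m}$ is of class $\mathcal C^\infty$ and globally Lipschitz. For $u\in\mathrm L^\infty([a,b],\mathbb R^m)$ we consider
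$${}_{\rm c}\mathrm D^\alpha_{a+}[x](t)=G(x(t))u(t),\qquad x(a)=x_a. \tag{S}$$
It has a unique solution on $[a,b]$, which depends continuously on $(u,x_a)\in\mathrm L^\infty\times\mathbb R^n$ (see [11, Theorem 2.1] and [5, Proposition A.2]).

The *energy* of $u$ is $\mathcal E_\beta(u):=\mathrm I^\beta_{a+}[|u|^2](b)$. With $\inf\emptyset=+\infty$, the *minimal energy* and the *price* are
$$W_\beta(x_a,x_b):=\inf\{\mathcal E_\beta(u)\mid x(b)=x_b\},$$
$$P_\beta(x_a,x_b):=\lim_{r\downarrow0}\,\inf\{\mathcal E_\beta(u)\mid|x(b)-x_b|<r\}.$$
Thus $P_\beta(x_a,\cdot)$ is the lower semicontinuous envelope of $W_\beta(x_a,\cdot)$. We write $\mathcal E:=\mathcal E_{2\alpha}$ and $P:=P_{2\alpha}$.

We often describe a control by $v:=u^\sharp$, and we then use the notation of (2.2). We have
$$g=G(X)v,\qquad X=x_a+(1+k)*(G(X)v),\qquad\mathcal E(u)=\kappa\|v\|_2^2. \tag{3.1}$$
These relations do not involve $a$ or $b$.

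For $\eta\in\mathbb R^m$ we introduce the vector fields
$$f_\eta(x):=G(x)\eta,\qquad z_\eta(x):=\mathrm Df_\eta(x)\,f_\eta(x).$$
The field $z_\eta$ is the acceleration of the integral curves of $f_\eta$, that is, half the symmetric product of $f_\eta$ with itself in the sense of [10]. Both fields have at most linear growth, so their flows $e^{tf_\eta}$ and $e^{tz_\eta}$ are complete. The *orbit* $\mathrm{Orb}(x)$ is the set of images of $x$ under finite compositions of flows $e^{tf_\eta}$.

Theorems 3.2 and 3.4, and no other main result, require the assumption

**(H)** $G$ is bounded, or $\alpha>1/2$.

### 3.2. Approaching the critical order

**Remark 3.1.** Delaying $v$ by $N$ does not change the final point and multiplies $\mathcal E_\beta$ by $e^{(2\alpha-\beta)N}$. Hence, for $\beta>2\alpha$, both $W_\beta$ and $P_\beta$ take only the values $0$ and $+\infty$.

We call $G$ *bracket generating* if the Lie algebra generated by its columns spans $\mathbb R^n$ at every point. The sub-Riemannian distance $d$ is defined by
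$$d(x_a,x_b)^2:=\inf\Big\{\int_0^1|\omega|^2\ \Big|\ \omega\in\mathrm L^\infty,\ \dot y=G(y)\omega,\ y(0)=x_a,\ y(1)=x_b\Big\}.$$
For bracket generating $G$, it is finite and continuous, and it equals the infimum of the lengths $\int|\omega|$ (see [1, Chapter 3]).

**Theorem 3.2.** *Assume that $G$ is bracket generating and that* (H) *holds. Then, for all $x_a,x_b\in\mathbb R^n$,*
$$\lim_{\beta\uparrow2\alpha}\frac{W_\beta(x_a,x_b)}{2\alpha-\beta}=\lim_{\beta\uparrow2\alpha}\frac{P_\beta(x_a,x_b)}{2\alpha-\beta}=\frac{\Gamma(\alpha)^2}{\Gamma(2\alpha)}\,d(x_a,x_b)^2 .$$

The proof is in Appendix A.3. As in the Bourgain–Brezis–Mironescu formula [7], a renormalized nonlocal quantity has a local limit. Here, however, the order of the derivative does not tend to $1$.

### 3.3. The price at the critical order

The first statement holds for every system (S). It is proved in Appendix A.2.

**Proposition 3.3.** *The price $P$ does not depend on $[a,b]$. For all $x,y,y'\in\mathbb R^n$:*

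(i) $P(x,y')\le P(x,y)+P(y,y')$;

(ii) *$P(x,y)=0$ if $y$ lies in the closure of $\mathrm{Orb}(x)$;*

(iii) *$P(x,e^{tz_\eta}(x))\le t|\eta|^2/c_\alpha$ for all $t\ge0$ and $\eta\in\mathbb R^m$.*

Our main result says that, near a compact orbit defined by first integrals, the moves (ii) and (iii) are optimal to first order.

Let $\Omega\subset\mathbb R^n$ be open. A map $V\in\mathcal C^2(\Omega,\mathbb R^j)$ is a *first integral* if $\mathrm DV\,G=0$ on $\Omega$. Differentiating this identity gives two expressions for a symmetric bilinear map:
$$S_y(\eta,\eta'):=-\mathrm D^2V(y)\big(f_\eta(y),f_{\eta'}(y)\big)=\mathrm DV(y)\,\mathrm Df_{\eta'}(y)\,f_\eta(y). \tag{3.2}$$

**Theorem 3.4.** *Assume* (H). *Let $V\in\mathcal C^2(\Omega,\mathbb R^j)$ be a first integral such that $\Sigma:=V^{-1}(0)$ is compact and equals the closure of $\mathrm{Orb}(x_a)$. Set*
$$K:=\operatorname{conv}\{S_y(\eta,\eta)\mid y\in\Sigma,\ |\eta|\le1\}\subset\mathbb R^j .$$
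*For small $\varepsilon>0$, every control with $\mathcal E(u)\le\varepsilon$ satisfies $x(b)\in\Omega$, and*
$$\Big\{\Big(x(b),\frac{V(x(b))}{\varepsilon}\Big)\ \Big|\ \mathcal E(u)\le\varepsilon\Big\}\longrightarrow\Sigma\times c_\alpha K$$
*in the Hausdorff distance as $\varepsilon\to0$.*

The proof is in Appendix A.4. One difficulty is that a small energy gives no bound on the length $\|v\|_1$, so one cannot expand around a fixed point. When $\alpha\le1/2$, it gives no uniform bound on the memory term $w$ either.

**Remark 3.5.** Suppose that $j=1$, that $\nabla V\neq0$ on $\Sigma$, and that the columns of $G$ are orthonormal. For $|\eta|=1$, the number $S_y(\eta,\eta)$ is then $|\nabla V(y)|$ times the normal curvature of $\Sigma$ in the direction $f_\eta(y)$. To leave $\Sigma$ efficiently, one travels for free to a point where this quantity is extremal and oscillates there, slowly in logarithmic time. The order $\alpha$ enters the limit only through $c_\alpha$.

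### 3.4. A reverse convexity inequality and an exact formula

The critical energy controls the defect in Proposition 2.1.

**Proposition 3.6.** *Let $Q$ be a symmetric positive semidefinite matrix, and let $\Phi\in\mathcal C^2(\mathbb R^n,\mathbb R)$ satisfy $\nabla^2\Phi\le Q$ everywhere. If $x=x(a)+\mathrm I^\alpha_{a+}[\gamma]$ with $\gamma\in\mathrm L^\infty$, then*
$$\mathrm I^\alpha_{a+}\big[\langle\nabla\Phi(x),\gamma\rangle\big](b)-\Phi(x(b))+\Phi(x(a))\le c_\alpha\,\mathrm I^{2\alpha}_{a+}\big[\langle Q\gamma,\gamma\rangle\big](b).$$
*The constant $c_\alpha$ is optimal.*

*Proof.* Call the left-hand side $R(\Phi)$. It is linear in $\Phi$, and it is nonnegative for convex $\Phi$ by Proposition 2.1. Let $\Phi_Q(x):=\frac12\langle Qx,x\rangle$. Since $\Phi_Q-\Phi$ is convex, (2.2) gives
$$R(\Phi)\le R(\Phi_Q)=\int_0^\infty\langle QX,g\rangle-\int_0^\infty\langle QY,g\rangle=\int_0^\infty\langle k*Q^{1/2}g,\,Q^{1/2}g\rangle . \tag{3.3}$$
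We conclude with (2.1) and (2.3). For $n=1$, $Q=1$, $\Phi=\Phi_Q$ and $g=h_N$, the ratio of the two sides is $\mu_N/\mu$, which tends to $1$. ∎

We say that (S) is in *Chaplygin form* if $x=(x',x'')\in\mathbb R^m\times\mathbb R^l$ and
$${}_{\rm c}\mathrm D^\alpha_{a+}[x']=u,\qquad{}_{\rm c}\mathrm D^\alpha_{a+}[x'']=A(x')u, \tag{3.4}$$
where $A:\mathbb R^m\to\mathbb R^{l\times m}$ is smooth and globally Lipschitz.

The circulations $\oint A(x')\,dx'$ along closed polygonal loops form a subgroup of $\mathbb R^l$ which does not depend on the base point. It is connected, because loops can be shrunk. Its closure $Z$ is therefore a linear subspace. Let $\Pi$ be the orthogonal projection onto $Z^\perp$. Since $\Pi A$ has no circulation, we can write $\Pi A=\mathrm D\chi$ with $\chi:\mathbb R^m\to Z^\perp$. Then
$$V(x):=\Pi x''-\chi(x')$$
is a first integral. Its level sets are the closures of the orbits: one can first adjust $x'$, and then approximate any displacement of $x''$ in $Z$ by a loop. Here $S_x=\mathrm D^2\chi(x')$ is bounded, so the set
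$$K:=\overline{\operatorname{conv}}\,\{\mathrm D^2\chi(x')(\eta,\eta)\mid x'\in\mathbb R^m,\ |\eta|\le1\}$$
is compact and contains $0$.

**Theorem 3.7.** *For a system in Chaplygin form and all $x_a,x_b$,*
$$P(x_a,x_b)=\frac1{c_\alpha}\inf\{\rho\ge0\mid V(x_b)-V(x_a)\in\rho K\}. \tag{3.5}$$
*Moreover every nonzero control satisfies $\mathcal E(u)>P(x_a,x(b))$.*

*Proof.* Let $u$ be a control and let $\rho_u:=\int_0^\infty\langle k*v,v\rangle$. For $\ell\in Z^\perp$ set $\lambda:=\max_K\langle\ell,\cdot\rangle\ge0$. The Hessian of $\Phi:=-\langle\ell,V\rangle$ is at most $Q:=\operatorname{diag}(\lambda\,\mathrm{Id}_m,0)$, and $\langle\nabla\Phi,Gu\rangle=0$. The first $m$ components of $g$ are $v$. Hence (3.3) reads
$$\langle\ell,V(x(b))-V(x_a)\rangle\le\lambda\rho_u .$$
As $\ell$ is arbitrary, $V(x(b))-V(x_a)\in\rho_uK$. By (2.1), $\rho_u\le c_\alpha\mathcal E(u)$, with strict inequality if $u\ne0$. The right-hand side of (3.5) is lower semicontinuous in $x_b$, because $K$ is compact. This proves the inequality $\ge$ in (3.5). It also shows that the last assertion follows from (3.5).

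Conversely, the flow $e^{tz_\eta}$ fixes $x'$ and adds exactly $t\,\mathrm D^2\chi(x')(\eta,\eta)$ to $V$. By Proposition 3.3(ii), moves inside a level set of $V$ are free, and they allow us to choose $x'$ at will. Proposition 3.3 therefore gives $P(x_a,x_b)\le\sum_it_i/c_\alpha$ whenever
$$V(x_b)-V(x_a)=\sum_it_i\,\mathrm D^2\chi(x_i')(\eta_i,\eta_i),\qquad t_i\ge0,\quad|\eta_i|\le1 .$$
The finite sums with $\sum_it_i\le\rho$ are dense in $\rho K$. Perturbing $x_b''$ in $Z^\perp$ and using the lower semicontinuity of $P(x_a,\cdot)$ completes the proof. ∎

### 3.5. Consequences for optimal control problems

Let $\varphi\in\mathcal C^1(\mathbb R^n,\mathbb R)$. Let $F_0:\mathbb R^n\times[a,b]\to\mathbb R$ and $f_0:\mathbb R^n\times[a,b]\to\mathbb R^n$ be continuous, with $f_0$ globally Lipschitz in $x$, uniformly in $t$. We consider
$$\begin{cases}\text{minimize}&J(u):=\varphi(x(b))+\mathrm I^{2\alpha}_{a+}\big[F_0(x,\cdot)+|u|^2\big](b),\\[2pt] \text{subject to}&{}_{\rm c}\mathrm D^\alpha_{a+}[x]=f_0(x,\cdot)+G(x)u,\quad x(a)=x_a,\quad u\in\mathrm L^\infty([a,b],\mathbb R^m).\end{cases} \tag{OCP}$$
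With $P$ still denoting the price for the driftless system (S), we set
$$\hat\varphi(x):=\inf_{y\in\mathbb R^n}\big(\varphi(y)+P(x,y)\big)\in[-\infty,\varphi(x)].$$

**Theorem 3.8.** *The infimum of* (OCP) *does not change when $\varphi$ is replaced by $\hat\varphi$. If $(x^*,u^*)$ is optimal, then $\hat\varphi(x^*(b))=\varphi(x^*(b))$. In particular $x^*(b)$ minimizes $\varphi$ on $\mathrm{Orb}(x^*(b))$, and the terminal Legendre condition*
$$|\eta|^2+c_\alpha\big\langle\nabla\varphi(x^*(b)),\,z_\eta(x^*(b))\big\rangle\ge0 \tag{3.6}$$
*holds for all $\eta\in\mathbb R^m$.*

*Proof.* Let $x$ be the trajectory of (OCP) with control $u$. Let $\tilde x$ be the trajectory of (S) starting from $x(b)$ with another control $\tilde u$. The controls $u_\delta$ of Lemma A.2 satisfy
$$J(u_\delta)\to J(u)-\varphi(x(b))+\varphi(\tilde x(b))+\mathcal E(\tilde u).$$
Since $\varphi$ is continuous, the infimum over $\tilde u$ of the last two terms is $\hat\varphi(x(b))$. Hence
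$$\inf J\le J(u)-\varphi(x(b))+\hat\varphi(x(b))\le J(u),$$
which proves the first two assertions. Minimality on the orbit follows from Proposition 3.3(ii). By Proposition 3.3(iii),
$$\varphi(x^*(b))\le\varphi\big(e^{tz_\eta}(x^*(b))\big)+t|\eta|^2/c_\alpha\qquad(t\ge0),$$
and differentiating at $t=0$ gives (3.6). ∎

**Theorem 3.9.** *If $f_0=0$ and $F_0=0$, then no nonzero control is optimal for* (OCP).

The proof, in Appendix A.5, uses the PMP of [5]. Its scheme is the one which shows that the best Sobolev constant is not attained in a bounded domain (see [8]).

**Remark 3.10.** When the PMP of [5] applies, its adjoint vector satisfies $\mathrm I^{1-\alpha}_{b-}[p](b)=-\nabla\varphi(x^*(b))$. Condition (3.6) is then an additional transversality inequality:
$$c_\alpha\big\langle\mathrm I^{1-\alpha}_{b-}[p](b),\,z_\eta(x^*(b))\big\rangle\le|\eta|^2 .$$
It comes from variations that concentrate at the final time, in the same way as quasiconvexity at the boundary in elasticity [3]. The passage from $\varphi$ to $\hat\varphi$ is analogous to the face-lifting of payoffs in [9].

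## 4. Three examples

### 4.1. A fractional rotation

Let $G(x)=(-x_2,x_1)^\top$ and $x_a=(1,0)$. By Proposition 2.1, all trajectories stay in the closed unit disc. Multiplying $G$ by a radial cutoff equal to $1$ near this disc does not change them, so we may assume (H) for every $\alpha$.

With $V(x)=|x|-1$ on $\mathbb R^2\setminus\{0\}$, we find $K=[-1,0]$. By Theorem 3.4, the points reachable with energy at most $\varepsilon$ fill the annulus
$$1-c_\alpha\varepsilon\le|x|\le1,$$
up to errors $o(\varepsilon)$ in radius and $o(1)$ in angle.

### 4.2. A threshold that the maximum principle does not detect

Consider
$${}_{\rm c}\mathrm D^\alpha_{a+}[x_1]=u,\qquad{}_{\rm c}\mathrm D^\alpha_{a+}[x_2]=x_1u,\qquad x(a)=0 .$$
This system is in Chaplygin form, with $V(x)=x_2-x_1^2/2$ and $K=[0,1]$. By Theorem 3.7, $P(0,x)=V(x)/c_\alpha$ if $V(x)\ge0$, and $P(0,x)=+\infty$ otherwise.

Take $\varphi=-\lambda V$ with $\lambda>0$, and $F_0=0$. For every $\lambda$, the control $u=0$ is a normal extremal of the PMP, with adjoint vector $p(t)=\big(0,\lambda(b-t)^{\alpha-1}/\Gamma(\alpha)\big)$, and the Hamiltonian is strictly concave in $u$. However,
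$$\inf J=\inf_{V(x)\ge0}\Big(\frac1{c_\alpha}-\lambda\Big)V(x).$$
So $u=0$ is optimal if $\lambda c_\alpha\le1$, and $\inf J=-\infty$ otherwise. This is exactly condition (3.6), whose constant is therefore optimal. For $\alpha=1/2$ and the usual energy $\int_a^bu^2$, the threshold is $\lambda=\pi/(2\ln2)$.

### 4.3. A motion of higher order

The moves of Proposition 3.3 do not determine the price for all systems. For $(x_1,x_2,x_3)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$ and $u\in\mathbb R^3$, consider
$${}_{\rm c}\mathrm D^\alpha_{a+}[x_1]=u,\qquad{}_{\rm c}\mathrm D^\alpha_{a+}[x_2]=u\times x_1,\qquad{}_{\rm c}\mathrm D^\alpha_{a+}[x_3]=\langle u,x_2\rangle,\qquad x(a)=0 .$$
All the fields $z_\eta$ vanish, and $V=x_3-\langle x_1,x_2\rangle$ is a first integral. The moves of Proposition 3.3 thus preserve $V$.

Let $v$ be the $i$-th basis vector on $[i-1,i)$ for $i=1,2,3$, and zero afterwards. Write $k_{ji}:=k(s_j-s_i)$, and let $\int$ denote integration over $(s_1,s_2,s_3)\in[0,1]\times[1,2]\times[2,3]$. From (2.2) and (3.1) we get $x_1(b)=(1,1,1)$ and
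$$x_2(b)=\int(-1-k_{32},\ 1+k_{31},\ -1-k_{21}),\qquad x_3(b)=-\int(1+k_{32})(1+k_{21}).$$
Hence $V(x(b))=-\int(k_{32}k_{21}+k_{31})<0$. The system leaves its orbit with finite energy, through an effect which is cubic in the control.

## 5. Conclusion

We have determined the critical price to first order in the setting of Theorem 3.4, and exactly for systems in Chaplygin form. The following questions are not settled here.

- Can $P$ be described for a general system? Section 4.3 shows that terms of higher order must then appear.
- Does (3.6) extend, with multipliers, to the mixed initial/final constraints of [5]?
- Which drifts and running costs restore the existence of nonzero minimizers, as lower order terms do in [8]?
- What replaces Theorems 3.2 and 3.4 when (H) fails?

## Appendix A. Proofs of Section 3

### A.1. Three preliminary lemmas

For a trajectory of (S), set $\bar w(s):=\max_{[0,s]}|w|$ and $\bar Y(s):=1+\max_{[0,s]}|Y|$. Since $G$ is Lipschitz,
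$$|G(X)|\le C\big(\bar Y(s)+\bar w(s)\big)\quad\text{on }[0,s]. \tag{A.1}$$

**Lemma A.1** (Slow controls). *Let $\omega\in\mathrm L^\infty(\mathbb R_+,\mathbb R^m)$ vanish outside $[0,\sigma_0]$, and let $y$ solve $\dot y=G(y)\omega$, $y(0)=x_a$. For $0<\varepsilon\le\varepsilon_0$, the control $v(s)=\varepsilon\omega(\varepsilon s)$ satisfies*
$$|x(b)-y(\sigma_0)|\le C\varepsilon .$$
*The constants $C$ and $\varepsilon_0>0$ depend on $\omega$ only through $\sigma_0$ and a bound on $\|\omega\|_\infty$.*

*Proof.* Since $k$ is integrable, (A.1) gives $\bar w\le C\varepsilon(\bar Y+\bar w)$. Thus $\bar w\le C\varepsilon\bar Y$ for small $\varepsilon$, and $|\dot Y|\le C\varepsilon\bar Y$. By the classical Gronwall lemma, $\bar Y\le C$ on $[0,\sigma_0/\varepsilon]$, and so $\bar w\le C\varepsilon$ there.

The function $\sigma\mapsto Y(\sigma/\varepsilon)$ therefore solves the equation of $y$ on $[0,\sigma_0]$ up to an error $O(\varepsilon)$. Since $x(b)=Y(\sigma_0/\varepsilon)$, a second use of the Gronwall lemma concludes. ∎

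**Lemma A.2** (Insertion at the final time). *Let $x$ be the trajectory of* (OCP) *with control $u$, and let $\tilde x$ be the trajectory of* (S) *starting from $x(b)$ with control $\tilde u$. For $0<\delta<1$, set $\theta_\delta(t):=b-\delta(b-t)$ and*
$$u_\delta:=u\ \text{ on }[a,\theta_\delta(a)],\qquad u_\delta(\theta_\delta(t)):=\delta^{-\alpha}\tilde u(t)\ \text{ for }t\in(a,b].$$
*The corresponding trajectory $x_\delta$ of* (OCP) *equals $x$ on $[a,\theta_\delta(a)]$. As $\delta\to0$, the function $x_\delta\circ\theta_\delta$ converges uniformly to $\tilde x$, and $\mathcal E(u_\delta)\to\mathcal E(u)+\mathcal E(\tilde u)$.*

*Proof.* The first claim follows from uniqueness. By a change of variable, the interval $[\theta_\delta(a),b]$ contributes exactly $\mathcal E(\tilde u)$ to the energy, which gives the last claim.

The same change of variable shows that $\xi:=x_\delta\circ\theta_\delta$ satisfies
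$$\xi=H_\delta+\mathrm I^\alpha_{a+}\big[\delta^\alpha f_0(\xi,\theta_\delta)+G(\xi)\tilde u\big],$$
where
$$H_\delta(t):=x_a+\int_a^{\theta_\delta(a)}\frac{(\theta_\delta(t)-\tau)^{\alpha-1}}{\Gamma(\alpha)}\,{}_{\rm c}\mathrm D^\alpha_{a+}[x](\tau)\,d\tau=x(\theta_\delta(t))+O(\delta^\alpha).$$
Thus $H_\delta\to x(b)$ uniformly. It follows that $|\xi-\tilde x|\le o(1)+C\,\mathrm I^\alpha_{a+}[|\xi-\tilde x|]$, and the fractional Gronwall lemma applies. ∎

**Lemma A.3.** *Under* (H), *there is $C$ such that $|G(X(s))|\le C\bar Y(s)$ for all $s\ge0$ whenever $\|v\|_2$ is small enough.*

*Proof.* This is clear if $G$ is bounded. If $\alpha>1/2$, then $k\in\mathrm L^2$, and (A.1) gives $\bar w\le C\|k\|_2\|v\|_2(\bar Y+\bar w)$. Hence $\bar w\le\bar Y$ for small $\|v\|_2$, and we use (A.1) again. ∎

### A.2. Proof of Proposition 3.3

Independence of $[a,b]$ follows from (3.1).

• *Item (i).* We may assume that the right-hand side is finite. Let $r>0$. Choose $\tilde u$ with $\mathcal E(\tilde u)<P(y,y')+r$ which steers $y$ into the open ball of center $y'$ and radius $r$. By continuity, it steers a whole neighborhood of $y$ into this ball. Choose $u$ with $\mathcal E(u)<P(x,y)+r$ which steers $x$ into that neighborhood. Apply Lemma A.2 with $f_0=0$, and let $r\to0$.

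• *Item (ii).* Apply Lemma A.1 with $\omega=t\eta$ on $[0,1]$. The energy is $\kappa\varepsilon t^2|\eta|^2$, so $P(x,e^{tf_\eta}(x))=0$. We conclude by (i) and lower semicontinuity.

• *Item (iii).* Fix $N$. Let $\Psi_\delta(y)$ be the final point obtained from $y$ with $v=\delta h_N\eta$, so that $P(y,\Psi_\delta(y))\le\kappa\delta^2|\eta|^2$. The following expansions as $\delta\to0$ are uniform for $y$ in compact sets and $s\in[0,N]$.

Since $1+k$ is integrable on $[0,N]$, (3.1) gives first $X(s)=y+O(\delta)$, and then
$$X(s)=y+\delta\,\big((1+k)*h_N\big)(s)\,f_\eta(y)+O(\delta^2).$$
Insert this in $\Psi_\delta(y)=y+\delta\int_0^Nh_Nf_\eta(X)$. Since $\int h_N=0$ and $\int h_N\,(1*h_N)=\frac12(\int h_N)^2=0$, we obtain
$$\Psi_\delta(y)=y+\delta^2\mu_Nz_\eta(y)+O(\delta^3).$$
Take $\delta^2=t/(i\mu_N)$ for an integer $i\ge1$. Then $\Psi_\delta$ is an Euler step of size $t/i$ for $z_\eta$, with local error $O(i^{-3/2})$. Its $i$-th iterate at $x$ therefore converges to $e^{tz_\eta}(x)$ as $i\to\infty$. By (i) and lower semicontinuity,
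$$P(x,e^{tz_\eta}(x))\le\kappa t|\eta|^2/\mu_N .$$
It remains to let $N\to\infty$. ∎

### A.3. Proof of Theorem 3.2

Set $\varepsilon:=2\alpha-\beta$ and $d:=d(x_a,x_b)$. By (2.3),
$$\frac{\mathcal E_\beta(u)}{\varepsilon}=(\kappa+o(1))\,\mathcal A_\varepsilon(v),\qquad\mathcal A_\varepsilon(v):=\frac1\varepsilon\int_0^\infty e^{\varepsilon s}|v|^2\,ds, \tag{A.2}$$
where $o(1)$ does not depend on $u$. Since $P_\beta\le W_\beta$, it suffices to bound $W_\beta$ from above and $P_\beta$ from below.

• *Upper bound.* Let $\delta>0$. Choose $0<r_0<r_1<1$ and a bounded control on $[0,r_0]$ which steers the classical system from $x_a$ to $x_b$, with squared $\mathrm L^2$ norm less than $d^2+\delta$.

We use the following standard step of the proof of the Chow–Rashevskii theorem [1, Section 3.2]. For every $r>0$, there are unit vectors $\eta_1,\dots,\eta_n$ and $\hat\tau\in\mathbb R^n$ with $|\hat\tau|<r$ such that
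$$\tau\mapsto e^{\tau_nf_{\eta_n}}\circ\dots\circ e^{\tau_1f_{\eta_1}}(x_b)$$
has an invertible differential at $\hat\tau$. Composing it with $e^{-\hat\tau_1f_{\eta_1}}\circ\dots\circ e^{-\hat\tau_nf_{\eta_n}}$ gives a local diffeomorphism which sends $\hat\tau$ to $x_b$.

Run these $2n$ arcs on equal subintervals of $[r_0,r_1]$, and take $r$ small. We obtain a closed ball $\mathrm B\subset\mathbb R^n$ centered at $0$ and a continuous map $\theta\mapsto\bar\omega_\theta$ from $\mathrm B$ to $\mathrm L^\infty([0,1],\mathbb R^m)$. Each $\bar\omega_\theta$ vanishes after $r_1$, steers the classical system from $x_a$ to $x_b+\theta$, and satisfies $\int_0^1|\bar\omega_\theta|^2\le d^2+2\delta$.

Set $\omega_\theta(\sigma):=e^{-\sigma}\bar\omega_\theta(1-e^{-\sigma})$. These controls are uniformly bounded, vanish outside a common compact set, and have the same classical final points. The control $v_\theta(s):=\varepsilon\omega_\theta(\varepsilon s)$ satisfies $\mathcal A_\varepsilon(v_\theta)=\int_0^1|\bar\omega_\theta|^2$. By Lemma A.1, it steers (S) to $x_b+\theta+R_\varepsilon(\theta)$, where $R_\varepsilon$ is continuous and $O(\varepsilon)$ uniformly on $\mathrm B$.

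For small $\varepsilon$, Brouwer's theorem gives a fixed point of $-R_\varepsilon$ in $\mathrm B$, and the corresponding control reaches $x_b$ exactly. Hence $\limsup W_\beta/\varepsilon\le\kappa(d^2+2\delta)$ for every $\delta>0$.

• *Lower bound.* For each small $\varepsilon$, choose a control with $|x(b)-x_b|<\varepsilon$ and $\mathcal E_\beta(u)\le P_\beta(x_a,x_b)+\varepsilon^2$. By the upper bound, $\mathcal A_\varepsilon(v)$ stays bounded. Moreover
$$\|v\|_2^2\le\varepsilon\mathcal A_\varepsilon(v),\qquad\|v\|_1^2\le\mathcal A_\varepsilon(v),$$
the second inequality being that of Cauchy–Schwarz.

Lemma A.3 and the Gronwall lemma show that $Y$ and $G(X)$ are bounded independently of $\varepsilon$. Therefore
$$\int_0^\infty|\dot Y-G(Y)v|\,ds\le C\|w\|_2\|v\|_2\le C\|v\|_2^2=O(\varepsilon).$$
Let $y$ solve $\dot y=G(y)v$, $y(0)=x_a$. Since $\|v\|_1$ is bounded, the Gronwall lemma gives $y(\infty)=Y(\infty)+O(\varepsilon)=x_b+O(\varepsilon)$. As
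$$d(x_a,y(\infty))^2\le\|v\|_1^2\le\mathcal A_\varepsilon(v),$$
the continuity of the distance gives $\liminf\mathcal A_\varepsilon(v)\ge d^2$. We conclude with (A.2). ∎

### A.4. Proof of Theorem 3.4

The set $K$ is compact, convex and contains $0$. In Steps 1 to 3, $u$ is an arbitrary control for which $E:=\|v\|_2^2=\mathcal E(u)/\kappa$ is small, and all estimates are uniform in $u$.

• *Step 1: $Y$ stays near $\Sigma$.* Choose $r>0$ such that the compact set $\Sigma_r:=\{\operatorname{dist}(\cdot,\Sigma)\le r\}$ lies in $\Omega$. As long as $Y$ stays in $\Sigma_r$, Lemma A.3 gives $|G(X)|\le M$ for a fixed constant $M$. Since $\mathrm DV\,G=0$,
$$\frac d{ds}V(Y)=\mathrm DV(Y)\big(G(X)-G(Y)\big)v. \tag{A.3}$$
Consequently $|V(Y(s))|\le C\|w\|_{\mathrm L^2(0,s)}\|v\|_2\le CE$.

The map $V$ has no zero in $\Sigma_r\setminus\Sigma$. By compactness, $Y$ never reaches the boundary of $\Sigma_r$ when $E$ is small, and
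$$|V(x(b))|\le CE,\qquad\sup_{s\ge0}\operatorname{dist}(Y(s),\Sigma)\to0\quad\text{as }E\to0. \tag{A.4}$$
We also have, for $\sigma\le s$,
$$\|g\|_2\le M\sqrt E,\qquad|Y(s)-Y(\sigma)|\le M\sqrt{(s-\sigma)E}. \tag{A.5}$$

• *Step 2: the quadratic term.* We claim that
$$V(x(b))=\int_0^\infty S_{Y(s)}\big((k*v)(s),v(s)\big)\,ds+O(E^{1+\alpha/2}). \tag{A.6}$$
Set $q:=2+2\alpha$ and $p:=(2+2\alpha)/(2+\alpha)$. Then $1+\frac1q=\frac1p+\frac12$ and $p(1-\alpha)<1$, so that $k\in\mathrm L^p$. Let $\check v(\sigma):=\int_\sigma^\infty k(s-\sigma)|v(s)|\,ds$. Young's inequality gives
$$\|w\|_q+\|\check v\|_q\le C\sqrt E .$$
Taylor's formula when $|w|\le1$, and the Lipschitz bound when $|w|>1$, give
$$\big|(G(X)-G(Y))v-\mathrm Df_v(Y)\,w\big|\le C|w|^{1+\alpha}|v| .$$
The integral of the right-hand side is at most $C\|w\|_q^{1+\alpha}\|v\|_2\le CE^{1+\alpha/2}$.

Next, set
$$D(s):=w(s)-G(Y(s))(k*v)(s)=\int_0^sk(s-\sigma)\big(G(X(\sigma))-G(Y(s))\big)v(\sigma)\,d\sigma .$$
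Both $G(X)$ and $G(Y)$ are bounded, so $|G(X)-G(Y)|\le C\min(1,|w|)\le C|w|^\alpha$. With (A.5), this gives
$$|G(X(\sigma))-G(Y(s))|\le C|w(\sigma)|^\alpha+C\sqrt{(s-\sigma)E}.$$
Since $\frac1q+\frac\alpha q+\frac12=1$, the Hölder and Young inequalities yield
$$\int_0^\infty|D||v|\,ds\le C\|\check v\|_q\|w\|_q^\alpha\|v\|_2+CE^{3/2}\int_0^\infty\sqrt\tau\,k(\tau)\,d\tau\le CE^{1+\alpha/2}.$$
In the integral of (A.3) we may thus replace $(G(X)-G(Y))v$ by $\mathrm Df_v(Y)\,G(Y)(k*v)$, with an error $O(E^{1+\alpha/2})$. By (3.2), this proves (A.6).

• *Step 3: the outer estimate.* Let $\ell\in\mathbb R^j$ and $\lambda>\max_K\langle\ell,\cdot\rangle\ge0$. Let $M_y$ be the symmetric matrix of the form $\langle\ell,S_y\rangle$. The matrix $\lambda\,\mathrm{Id}-M_y$ is positive definite for $y\in\Sigma$, and hence on a compact neighborhood of $\Sigma$. By (A.4), this neighborhood contains the curve $Y$ for small $E$.

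Let $B_y$ be the positive square root of $\lambda\,\mathrm{Id}-M_y$, and let $\varpi$ be a bounded modulus of continuity of $B$ on that neighborhood. With $\zeta:=B_Yv$,
$$\langle\ell,S_Y(k*v,v)\rangle=\lambda\langle k*v,v\rangle-\langle k*\zeta,\zeta\rangle-\big\langle B_Y(k*v)-k*\zeta,\,\zeta\big\rangle .$$
We integrate over $\mathbb R_+$. By (2.1), the first term contributes at most $\lambda\mu E$, and the second at most $0$. By (A.5) and Young's inequality, the third contributes at most
$$CE\int_0^\infty k(\tau)\,\varpi\big(M\sqrt{\tau E}\big)\,d\tau ,$$
which is $o(E)$ by dominated convergence. Since $\mu E=c_\alpha\mathcal E(u)$, formula (A.6) gives
$$\limsup_{\varepsilon\to0}\ \sup_{\mathcal E(u)\le\varepsilon}\frac{\langle\ell,V(x(b))\rangle}{\varepsilon}\le c_\alpha\lambda .$$
This holds for all such $\ell$ and $\lambda$. Together with (A.4), it shows that the sets in the theorem are uniformly bounded, and that all their cluster points lie in $\Sigma\times c_\alpha K$.

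• *Step 4: the inner estimate.* Consider $y\in\mathrm{Orb}(x_a)$ and
$$z=\sum_{i=1}^Nt_iS_{y_i}(\eta_i,\eta_i),\qquad y_i\in\mathrm{Orb}(x_a),\quad|\eta_i|\le1,\quad t_i\ge0,\quad\sum_it_i<1 .$$
Such pairs $(y,z)$ are dense in $\Sigma\times K$. Put $y_0:=x_a$ and $y_{N+1}:=y$. Let $\Psi_i$ be a composition of flows $e^{tf_\eta}$ which sends $y_{i-1}$ to $y_i$. The corresponding path lies in $\Sigma\subset\Omega$, so $V\circ\Psi_i=V$ near $y_{i-1}$. Define
$$y^\varepsilon:=\Psi_{N+1}\circ e^{c_\alpha\varepsilon t_Nz_{\eta_N}}\circ\Psi_N\circ\dots\circ e^{c_\alpha\varepsilon t_1z_{\eta_1}}\circ\Psi_1(x_a).$$
Then $y^\varepsilon\to y$. By (3.2), $\mathrm DV(y_i)z_{\eta_i}(y_i)=S_{y_i}(\eta_i,\eta_i)$, so that $V(y^\varepsilon)=c_\alpha\varepsilon z+o(\varepsilon)$.

Proposition 3.3 gives $P(x_a,y^\varepsilon)\le\varepsilon\sum_it_i<\varepsilon$. Hence there are final points arbitrarily close to $y^\varepsilon$ with energy at most $\varepsilon$. The distance from $(y,c_\alpha z)$ to the set in the theorem therefore tends to $0$. Since $\Sigma\times c_\alpha K$ is compact, this fact and Step 3 give Hausdorff convergence. ∎

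### A.5. Proof of Theorem 3.9

Let $(x^*,u^*)$ be optimal and let $a'<a$. By (3.1), the problem posed on $[a',b]$ has the same infimum as the problem posed on $[a,b]$. Extend $u^*$ by $0$ and $x^*$ by $x_a$ on $[a',a)$. The extended pair solves the state equation on $[a',b]$ and has the same cost, so it is optimal there.

We apply the PMP with fixed initial point and free final point [5, Theorem 3.12 and Remark 3.17], writing the adjoint equation in integral form. Set $\Lambda(t):=\mathrm Df_{u^*(t)}(x^*(t))$ and $p_b:=-\nabla\varphi(x^*(b))$. There is a function $p$ such that, almost everywhere on $[a',b]$,
$$p(t)=\frac{(b-t)^{\alpha-1}}{\Gamma(\alpha)}p_b+\mathrm I^\alpha_{b-}[\Lambda^\top p](t),\qquad G(x^*(t))^\top p(t)=\frac{2(b-t)^{2\alpha-1}}{\Gamma(2\alpha)}u^*(t). \tag{A.7}$$
Moreover $(b-t)^{1-\alpha}p(t)$ is continuous on $[a',b]$ (see [5, Appendix A.2.6]).

The matrix $\Lambda$ vanishes on $[a',a)$. Consider the finite vector measure
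$$\nu:=G(x_a)^\top\big(p_b\,\delta_b+\Lambda^\top p\,d\tau\big),$$
which is supported in $[a,b]$. The first equation of (A.7) gives
$$\Gamma(\alpha)\,G(x_a)^\top p(t)=\int_{(t,b]}(\tau-t)^{\alpha-1}\,d\nu(\tau). \tag{A.8}$$
By the second equation, this function vanishes on $(a',a)$.

We now use a unique continuation argument, in the spirit of [6, Proposition 3.3]. The right-hand side of (A.8) is real analytic on $(-\infty,a)$, so it vanishes on that half-line. For large negative $t$ it equals
$$\sum_{i\ge0}\binom{\alpha-1}{i}|t|^{\alpha-1-i}\int\tau^i\,d\nu(\tau).$$
No binomial coefficient vanishes, because $0<\alpha<1$. All moments of $\nu$ are therefore zero, and $\nu=0$.

By (A.8), $G(x_a)^\top p=0$ almost everywhere on $[a,b]$. Subtracting this from the second equation of (A.7) gives
$$|u^*|\le C|x^*-x_a|\quad\text{a.e. on }[a,b'],$$
for every $b'<b$, with $C$ depending on $b'$. Hence $|x^*-x_a|\le C\,\mathrm I^\alpha_{a+}[|x^*-x_a|]$ on $[a,b']$. The fractional Gronwall lemma gives $x^*=x_a$, and so $u^*=0$. ∎
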